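\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\Err}{\mathsf{EstErr}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dT}[1]{|#1|_{\mathbb{T}}}

\title{Refolding the Page Matrix: Each Pass of Singular Spectrum Analysis Takes a Square Root of the Error}
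\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate Singular Spectrum Analysis (mSSA), the first stage of the SAMoSSA algorithm, de-noises $N$ time series of length $T$ by folding them into a Page matrix and truncating its singular value decomposition. Its mean squared error scales as $1/\sqrt{NT}$. We ask what happens if the output is folded again, with a different window length, and truncated again. Under autoregressive (AR) noise and balanced spectra, we show that $j$ passes with random windows of increasing length have error
\[
\widetilde O\Big(\frac1T+\frac{1}{\sqrt N\,T^{1-2^{-j}}}\Big).
\]
We also show that no choice of windows improves these exponents, even for arbitrarily strong signals. Consequently $\lceil\log_2\log_2T\rceil$ passes reach the parametric rate $1/T$ with no logarithmic factor, and for bounded $N$ this number is asymptotically necessary. The gain is arithmetic: for a single series, windows that divide one another, as in tensor-train methods, cannot beat $T^{-1+1/(j+1)}$. Finally, we show that the AR estimate of SAMoSSA can have a bias as large as its standard error, and that a second pass removes this bias.
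\end{abstract}

\section{Introduction}

\noindent{\bf Background.} A Page matrix is obtained by cutting a time series into consecutive segments of length $L$ and using them as columns. Many deterministic signals have Page matrices of low rank, so they can be de-noised by hard singular value thresholding (HSVT) \cite{AASS,AAS}. Alomar, Dahleh, Mann and Shah \cite{samossa} proved that this works under AR noise. With $L=\sqrt{NT}$, the mean squared error is $\widetilde O(1/\sqrt{NT})$. Their algorithm, SAMoSSA, then fits an AR model to the residuals.

The model of \cite{samossa} assumes low Page rank at \emph{every} window length, but the algorithm uses only one. Truncating a second time at the same window changes nothing. Truncating at another window does change the estimate, which raises three questions. (i) Does refolding reduce the order of the error? (ii) What is the best that $j$ passes can achieve, and with which windows? (iii) Does refolding matter for the AR stage?

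\medskip
\noindent{\bf Setup.} For $n\in[N]$ and $t\in[T]$ we observe
\begin{equation}\label{eq:model}
y_n(t)=f_n(t)+x_n(t),\qquad x_n(t)=\sum_{h=1}^{p_n}\alpha_{nh}\,x_n(t-h)+\eta_n(t),
\end{equation}
where $f_n$ is deterministic and $x_n$ is a stationary AR process. We regard $y,f,x$ as $N\times T$ arrays.

\medskip
\noindent{\bf Goal.} We want to determine how accurately $f$ and the vectors $\alpha_n$ can be estimated by applying HSVT to a sequence of Page matrices, each built from the previous output.

\medskip
\noindent{\bf Contributions.}

\smallskip
\noindent\textit{(a) A square-root law.} For one series, the total squared error after successive passes is of order $T^{1/2},T^{1/4},T^{1/8},\dots$, up to a logarithm. Theorem~\ref{thm:upper} proves this, with the right dependence on $N$. After $\lceil\log_2\log_2T\rceil$ passes the mean squared error is $O(1/T)$ for every $N$.

\smallskip
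\noindent\textit{(b) A matching lower bound.} Theorem~\ref{thm:lower} shows that these exponents are optimal among all sequences of $j$ windows, in the strong-signal limit. It also shows that nested windows are much worse. For one series they never go below $(\log T)/T$, however many are used.

\smallskip
\noindent\textit{(c) Oracle AR identification.} For fixed $N$, two passes make the AR estimate asymptotically equivalent to the one computed from the unobserved noise. With one pass this fails, already for a constant signal (Theorem~\ref{thm:ar}).

\medskip
\noindent{\bf Related Work.}

\smallskip
\noindent\textit{SSA and its iterations.} The rate $1/\sqrt{\min(N,T)\,T}$ for Page matrices is due to \cite{AAS} under independent noise and to \cite{samossa} under AR noise. The tensor variant in \cite{AAS} improves on it when $T^{1/3}\ll N\ll T$. Iteration is classical for Hankel matrices. Cadzow's method \cite{cadzow} alternates truncation with anti-diagonal averaging at one window, and sequential SSA \cite{GNZ} applies a second window to the \emph{residual} of the first. Our procedure is an instance of alternating projections on manifolds \cite{LM}. Successive truncation at nested windows underlies the tensor-train decomposition \cite{oseledets} and its quantized version \cite{khoromskij}. We know of no earlier statistical analysis of successive Page truncations at windows that are not nested.

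\smallskip
\noindent\textit{Other estimators.} The rate $1/T$ is not in itself new for harmonic signals: nonlinear least squares attains it asymptotically \cite{hannan}. For a series satisfying a linear recurrence of fixed order in white Gaussian noise, Ostrovskii \cite{ostrovskii} obtains $O((\log T)^2/T)$ by convex programming. That result needs no assumption on signal strength, and in that generality a logarithmic factor is unavoidable. What is new here is that Page truncation alone reaches $1/T$, and the exact exponent at every intermediate number of passes.

\smallskip
\noindent\textit{Techniques.} Our upper bound follows the principle of the large sieve \cite{montgomery}, that averages over residue classes to different moduli are nearly orthogonal. The lower bound uses the pigeonhole estimate for Bohr sets \cite{TV}. The bias in (c) is the one that Nickell \cite{nickell} found in dynamic panels with fixed effects.

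\section{Model}

We write $\|g\|$ for the Euclidean norm of an array. For a matrix or a linear map, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A \emph{contraction} is a linear map of operator norm at most $1$. We set $\chi(\theta)=e^{2\pi\mathrm i\theta}$, and $\dT\theta$ is the distance from $\theta$ to the nearest integer.

\medskip
\noindent{\bf Deterministic Non-Stationary Component.} Most windows do not divide $T$. As suggested in \cite{samossa}, we therefore use two overlapping ranges of times.

\begin{definition}[Stacked Page matrices]
Let $g$ be an $N\times T$ array, $L\in[T]$ and $m=\lfloor T/L\rfloor$. Cut the first $mL$ times into $m$ segments of length $L$. The columns of $\bZ_L^-(g)\in\Rb^{L\times Nm}$ are the restrictions of the $N$ series to these segments, listed series by series. The matrix $\bZ_L^+(g)$ is defined in the same way from the last $mL$ times.
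\end{definition}

\begin{assumption}[Low rank]\label{as:rank}
The array $f$ has rank $R$, its entries are bounded by $f_{\max}$ in absolute value, and every $\bZ_L^\pm(f)$ has rank at most $k$.
\end{assumption}

The spatio-temporal factor model of \cite[Assumptions 2.1 and 2.2]{samossa}, with $R$ factors of Page rank at most $G$, satisfies this with $k\le RG$. Next, define
\[
\bal(L,g)=\sqrt{\frac{k}{NT}}\;\min_\pm\sigma_k\big(\bZ_L^\pm(g)\big),\qquad I_M=\mathbb Z\cap\Big(\frac{T}{2M},\frac TM\Big],
\]
where $\sigma_k$ is the $k$-th largest singular value. We call $L$ \emph{$\gamma$-balanced} if $\bal(L,f)\ge\gamma$. Assumption 4.1 of \cite{samossa} requires this of the one window used there. We require it of a positive fraction of the windows at each scale.

\begin{assumption}[Balanced spectra]\label{as:bal}
There are $\gamma,\beta>0$ and $K\ge24\nu$, where $\nu=4kf_{\max}^2/\gamma^2$, such that for every real $M\in[K,K\sqrt T]$ at least $\beta|I_M|$ of the windows in $I_M$ are $\gamma$-balanced.
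\end{assumption}

\noindent{\bf Stochastic Stationary Component.}

\begin{assumption}[Stable sub-gaussian noise]\label{as:noise}
The $\eta_n(t)$ are i.i.d., mean-zero and sub-gaussian, with variance proxy $\sigma^2$ and positive variance. The polynomials $a_n(z)=1-\sum_h\alpha_{nh}z^h$ have no zero with $|z|\le1$.
\end{assumption}

\noindent{\bf Model Implications.} Put
\[
\sigma_x^2=\frac{\sigma^2}{\min_{n,|z|=1}|a_n(z)|^2},\qquad \sigma_-^2=\frac{\mathrm{Var}(\eta_1(1))}{\max_{n,|z|=1}|a_n(z)|^2}.
\]
Writing $x_n$ as a moving average and using Parseval's identity, we get for every array $g$
\begin{equation}\label{eq:subg}
\E\exp\langle g,x\rangle\le\exp(\sigma_x^2\|g\|^2/2),\qquad \sigma_-^2\|g\|^2\le\E\langle g,x\rangle^2\le\sigma_x^2\|g\|^2 .
\end{equation}
Our bounds for estimating $f$ use nothing else about the noise.

The basic example of a signal is a \emph{harmonic mixture}. This is a real array of the form
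\begin{equation}\label{eq:harm}
f_n(t)=\sum_{a=1}^kc_{na}\,\chi(\omega_at),\qquad \frac1N\sum_{n=1}^N|c_{na}|^2\ge c_*^2>0\quad\text{for all }a,
\end{equation}
with $\omega_1,\dots,\omega_k$ distinct modulo $1$. Seasonal signals, which have rational frequencies, are included.

\begin{proposition}\label{prop:harm}
A harmonic mixture satisfies Assumption~\ref{as:rank}. It satisfies Assumption~\ref{as:bal} with $\gamma=c_*\sqrt{k/8}$ for every $K\ge\max\{K_0,24\nu\}$ and $T\ge T_0$. Here $\beta$ and $K_0$ depend only on the frequencies, and $T_0$ depends only on the frequencies and $K$.
\end{proposition}

The proof is in Appendix~\ref{app:harm}.

\section{Algorithm}\label{sec:alg}

Let $H_L^\pm(g)$ be the array obtained by replacing $\bZ_L^\pm(g)$ with a best rank-$k$ approximation and leaving the other entries of $g$ unchanged. A \emph{pass} with window $L$ applies $H_L^-$ and then $H_L^+$. When $L$ divides $T$, a pass is exactly the decomposition step of SAMoSSA.

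The algorithm has parameters $k,\gamma,K$ and the number of passes $j$. Define the scales
\begin{equation}\label{eq:scales}
T_i=T^{1/2^i},\qquad M_i=KT_i\quad(1\le i<j),\qquad M_j=K\max\{1,\,T_j/\sqrt N\}.
\end{equation}

\noindent\textit{Decomposition.} Set $\hf^{(0)}=y$ and draw a threshold $\tau$ uniformly from $[\gamma/2,\gamma]$. For $i=1,\dots,j$:
\begin{enumerate}
\item Draw windows independently and uniformly from $I_{M_i}$ until one satisfies $\bal(L,\hf^{(i-1)})\ge\tau$, and call it $L_i$. If $I_{M_i}$ contains no such window, skip the pass.
\item Set $\hf^{(i)}=H_{L_i}^+\big(H_{L_i}^-(\hf^{(i-1)})\big)$.
\end{enumerate}
Return $\hf=\hf^{(j)}$. The first step discards windows at which the $k$-th singular value collapses, as happens when two frequencies alias. The threshold is random only to simplify the analysis.

\smallskip
\noindent\textit{AR identification.} As in \cite{samossa}, put $\widehat x=y-\hf$. Let $\widehat\alpha_n$ be the least squares coefficients of $\widehat x_n(t)$ on its $p_n$ lags, over $p_n<t\le T$.

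\smallskip
\noindent\textit{Intuition.} Take $N=k=1$ and $f\equiv1$. To first order, a pass with $M$ columns keeps two parts of the current error: its average over each segment, and its average over each residue class modulo $L$. The first part has $M$ degrees of freedom. The second part has many more. But if the error has no special relation to the modulus $L$, this part retains only a fraction $1/M$ of its energy. A total squared error $D$ therefore becomes about $M+D/M$, which is $2\sqrt D$ at the best $M$.

\section{Results}

We measure the estimation error, averaged over the series, by
\[
\Err=\frac1{NT}\sum_{n=1}^N\sum_{t=1}^T\big(\hf_n(t)-f_n(t)\big)^2 .
\]
Throughout, $T\ge4$ and $J=\lceil\log_2\log_2T\rceil$. The letter $C$ denotes an absolute constant. The symbol $\tC$ denotes a quantity bounded by a fixed polynomial in $k,R,K,1/\beta$ and $\sigma_x/\gamma$. Both may change from line to line.

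\subsection{Estimation Error of the Non-Stationary Component}

\begin{theorem}[Square-root law]\label{thm:upper}
Let Assumptions~\ref{as:rank}, \ref{as:bal} and \ref{as:noise} hold, and run the algorithm with $1\le j\le J$ passes. There is an event $\cE$ of probability at least $1-\tC T^{-1/5}$ such that
\[
\E\big[\Err\cdot\mathbf 1_\cE\big]\le\tC\,\frac{\sigma_x^2}{T}\Big(1+\frac{T_j\log(eT_j)}{\sqrt N}\Big),\qquad T_j=T^{1/2^j}.
\]
In particular, for $j=J$ the right-hand side is at most $\tC\sigma_x^2/T$.
\end{theorem}

For $j=1$ this has the order found in \cite[Theorem 4.1]{samossa}. A second pass improves $N^{-1/2}T^{-1/2}$ to $N^{-1/2}T^{-3/4}$, and a third to $N^{-1/2}T^{-7/8}$. The floor $1/T$ is the error of estimating a single unknown mean for each series. If $N\ge T^\delta$ for a fixed $\delta>0$, this floor is reached with any fixed $j>\log_2(2/\delta)$. The proof is in Appendix~\ref{app:upper}.

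\subsection{Lower Bound for Arbitrary Windows}

Fix any windows $L_1,\dots,L_j\in[T]$, in any order, such that all the matrices $\bZ^\pm_{L_i}(f)$ have rank exactly $k$. For a constant signal and $k=1$, every window qualifies. Apply the corresponding passes to $y=\lambda f+x$, and measure the error against $\lambda f$. The \emph{strong-signal risk} is
\[
\Risk(L_1,\dots,L_j)=\E\Big[\lim_{\lambda\to\infty}\Err\Big].
\]
The limit exists by Lemma~\ref{lem:svd}. By Fatou's lemma, $\Risk$ is at most $\liminf_{\lambda\to\infty}\E[\Err]$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $f$ be a harmonic mixture and let Assumption~\ref{as:noise} hold.
\begin{enumerate}
\item[(i)] Every such sequence of windows satisfies
\[
\Risk(L_1,\dots,L_j)\ge\frac{\sigma_-^2}{T}\max\Big\{k,\ \frac{T_j}{1296\,j\sqrt N}\Big\}.
\]
\item[(ii)] If Assumption~\ref{as:bal} holds, $T\ge16K^2$ and $j\le J$, then some sequence of $j$ windows has $\Risk$ at most the bound of Theorem~\ref{thm:upper}.
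\item[(iii)] If the windows divide $T$ and are totally ordered by divisibility, then
\[
\Risk(L_1,\dots,L_j)\ge\frac{\sigma_-^2}{NT}\,(j+1)\big(T^{1/(j+1)}-1\big)\ge\frac{\sigma_-^2\log T}{NT}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) determine the best risk of $j$ passes up to a factor of order $j\log(eT_j)$, for all $N$. For bounded $N$, a risk of $O(1/T)$ forces $T_j=O(j)$, and hence $j\ge(1-o(1))\log_2\log_2T$. Part (iii) shows that the gain does not come from viewing the series as a tensor of higher order. For one series, three nested windows leave a total squared error of order at least $T^{1/4}$, whereas three random windows leave $\widetilde O(T^{1/8})$. The proof is in Appendix~\ref{app:lower}.

\subsection{Identification of AR Processes}

Let $\bar\alpha_n$ be the least squares estimate computed from the unobserved process $x_n$.

\begin{theorem}[AR identification]\label{thm:ar}
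Let $T\to\infty$ with $N$ and the law of the noise fixed.
\begin{enumerate}
\item[(i)] Let Assumptions~\ref{as:rank}, \ref{as:bal} and \ref{as:noise} hold with constants that do not depend on $T$, and let $2\le j\le J$. Then $\sqrt T(\widehat\alpha_n-\bar\alpha_n)\to0$ in probability for every $n$.
\item[(ii)] Let $N=k=1$ and $f\equiv1$, and let $x$ be a Gaussian AR(1) process with coefficient $\alpha\in(-1,1)$. Let $T=L^2$ and use the single window $L$, as SAMoSSA does. Then $\sqrt T(\widehat\alpha-\bar\alpha)\to-(1+\alpha)$ in probability.
\end{enumerate}
\end{theorem}

Thus the classical normal limit for $\bar\alpha_n$ \cite{BD}, and the confidence intervals based on it, apply to $\widehat\alpha_n$ after two passes. After one pass the limit can be off centre. The proof is in Appendix~\ref{app:ar}.

\section{Discussion and Limitations}

The rate $1/\sqrt{NT}$ of mSSA is the price of using one window. The same truncation step, repeated at random windows, converges doubly exponentially to the parametric rate.

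The analysis has several limitations. We need balanced spectra at more windows than \cite{samossa} does, and we bound the error averaged over the series rather than for each series. We have not optimized the dependence on $k$, and a logarithmic gap remains for intermediate $j$. The lower bound concerns this family of algorithms, with windows chosen independently of the noise, in the strong-signal limit. It is not a minimax bound over all estimators. Finally, we do not treat forecasting or missing data, and we report no experiments.

\appendix

\section{Key Lemmas}

\subsection{Noise and Linearization}

The first two lemmas are standard; see \cite{vershynin} and \cite{VCR}. We prove them in the form we need.

\begin{lemma}\label{lem:noise}
Let $W$ be a deterministic contraction from arrays to $a\times b$ matrices with the Frobenius norm. Then $\|Wx\|_2\le C\sigma_x\sqrt{a+b}$ with probability at least $1-e^{-(a+b)}$.
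\end{lemma}

\begin{proof}
Take $1/4$-nets of the two unit spheres, with at most $9^a$ and $9^b$ points. Then $\|Wx\|_2\le2\max u^\top(Wx)v$ over the nets. By \eqref{eq:subg}, each $u^\top(Wx)v$ is sub-gaussian with variance proxy $\sigma_x^2$. A union bound gives the claim.
\end{proof}

Let $F=U\Sigma V^\top$ be the compact SVD of a matrix of rank $k$. The map
\[
\cP(E)=UU^\top E+(I-UU^\top)EVV^\top
\]
is an orthogonal projection. It fixes every matrix whose columns lie in the column space of $F$, and every matrix whose rows lie in its row space.

\begin{lemma}\label{lem:svd}
Let $\epsilon=\|E\|_2\le\sigma_k(F)/2$, and let $\hF$ be a best rank-$k$ approximation of $F+E$. Then $\rho=\hF-F-\cP(E)$ has rank at most $3k$, and $\|\rho\|_F\le21\sqrt k\,\epsilon^2/\sigma_k(F)$.
\end{lemma}

\begin{proof}
The matrix $F+\cP(E)=\cP(F+E)$ has rank at most $2k$, which gives the first claim. Put $W=F+E-\hF$ and $G=\hF-F=E-W$. By Weyl's inequality, $\|W\|_2\le\epsilon$, $\|G\|_2\le2\epsilon$ and $\sigma_k(\hF)\ge\sigma_k(F)/2$. We have
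\[
\rho=(I-UU^\top)\hF(I-VV^\top)-\cP(W).
\]
Since $\hF=\hF\hF^\dagger\hF$, the first term equals $(I-UU^\top)G\hF^\dagger G(I-VV^\top)$. Its operator norm is at most $8\epsilon^2/\sigma_k(F)$. Next, $\hF^\top W=0$ gives $F^\top W=-G^\top W$, so $\|U^\top W\|_2\le2\epsilon^2/\sigma_k(F)$. The same bound holds for $\|WV\|_2$. Hence $\|\rho\|_2\le12\epsilon^2/\sigma_k(F)$, and $\|\rho\|_F\le\sqrt{3k}\,\|\rho\|_2$.
\end{proof}

Suppose that $\bZ_L^\pm(f)=U_\pm\Sigma_\pm V_\pm^\top$ both have rank $k$. Let $P_L^\pm$ act on an array $g$ by applying the corresponding $\cP$ to $\bZ_L^\pm(g)$ and leaving the other entries unchanged. This is an orthogonal projection, and by Lemma~\ref{lem:svd} it is the derivative of $H_L^\pm$ at $f$.

Let $\sJ$ be the coordinate projection onto the last $T-mL<L$ times. These are the times that $\bZ_L^-$ omits, and they all lie in the last segment of $\bZ_L^+$. We can write
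\begin{equation}\label{eq:split}
P_L^+P_L^-=P_L^+(P_L^--\sJ)+P_L^+\sJ .
\end{equation}
Each of the two terms factors through the range of one of the maps $\cP$, so it has rank at most $k(L+Nm)$.

Finally, let $\Pi_0$ be the orthogonal projection of $\Rb^N$ onto the column space of the $N\times T$ matrix $f$, and let $\Pi g=\Pi_0g$. Then $\bZ_L^\pm(\Pi g)=\bZ_L^\pm(g)(\Pi_0\otimes I_m)$. Since $\Pi f=f$, we have $(\Pi_0\otimes I_m)V_\pm=V_\pm$. It follows that $\Pi$ commutes with $P_L^\pm$, as it does with $\sJ$, and that $\bZ_L^\pm(g)V_\pm=0$ whenever $\Pi g=0$.

\subsection{The Effect of a Random Window}

The next lemma is the main step. It assumes nothing about how the earlier passes shaped the error, except that they act on the noise as a contraction.

\begin{lemma}\label{lem:sieve}
Let Assumption~\ref{as:rank} hold and let $1\le M\le T/4$. Let $L$ be uniform on a set $\cL\subseteq I_M$ of $(\gamma/2)$-balanced windows with $|\cL|\ge\beta|I_M|$. Let $A$ be a fixed contraction on arrays, and put $D=\|\Pi A\|_F^2$. Then
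\begin{align}
\E\|\Pi P_L^+P_L^-A\|_F^2&\le8kRM+\frac{4\nu D}{M}+\frac{23\nu}{\beta}\sqrt{D\log(2eM)},\label{eq:sieve}\\
\|(I-\Pi)P_L^+P_L^-A\|_F^2&\le8kNM.\label{eq:perp}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: A fixed window.} Fix $L\in\cL$, so that $m<2M$. For either sign, let $V_q\in\Rb^{N\times k}$ consist of the rows of $V$ that belong to the $q$-th segment. Since $V=F^\top U\Sigma^{-1}$ with $F=\bZ_L^\pm(f)$,
\begin{equation}\label{eq:inc}
\|V_q\|_F^2\le\frac{NLf_{\max}^2}{(\gamma/2)^2NT/k}=\frac{\nu L}{T}\le\frac\nu M .
\end{equation}
By \eqref{eq:split}, every array $g$ satisfies
\begin{equation}\label{eq:four}
\tfrac12\|P_L^+P_L^-g\|^2\le\|U_-^\top\bZ_L^-(g)\|_F^2+\|U_+^\top\bZ_L^+(\sJ g)\|_F^2+\|\bZ_L^+(\sJ g)V_+\|_F^2+\|\bZ_L^-(g)V_-\|_F^2 .
\end{equation}

Sum this over the columns $g$ of $(I-\Pi)A$. The last two terms vanish. Each of the first two gives the squared Frobenius norm of a contraction of rank at most $kNm$, which is at most $kNm$. This proves \eqref{eq:perp}.

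Now sum \eqref{eq:four} over the columns of $\Pi A$. The first two terms give at most $kRm$ each, because the rows of those matrices lie in the range of $\Pi_0\otimes I_m$. The third gives at most $\nu D/M$ by \eqref{eq:inc}, because $\sJ g$ is supported in one segment. It remains to bound the fourth on average over $L$.

\smallskip
\textbf{Step 2: Averaging.} We have $\|\bZ_L^-(g)V_-\|_F^2=\langle g,Q_Lg\rangle$, where $Q_L$ has $N\times N$ blocks indexed by pairs of times. The block $(t,t')$ equals $V_qV_{q'}^\top$ if $t\equiv t'\pmod L$ and $t,t'$ lie in the segments $q,q'$ of $\bZ_L^-$. All other blocks are zero. By \eqref{eq:inc}, every block has Frobenius norm at most $\nu/M$.

Write $\E Q_L=Q'+Q''$, where $Q'$ consists of the blocks with $t=t'$. Then $\|Q'\|_2\le\nu/M$. Let $d(h)$ be the number of divisors of $h$ in $I_M$. Since $|\cL|\ge\beta T/(4M)$, for $t\ne t'$ the block $(t,t')$ of $Q''$ has Frobenius norm at most $4\nu\,d(|t-t'|)/(\beta T)$. Therefore
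\[
\|Q''\|_F^2\le\frac{32\nu^2}{\beta^2T}\sum_{h=1}^{T-1}d(h)^2 .
\]

\textbf{Step 3: Counting.} The last sum is at most the number of solutions of $aL=a'L'$ in positive integers with $a,a'<2M$ and $L,L'\le T/M$. Write $a/a'=L'/L=u/v$ in lowest terms, and let $w=\max\{u,v\}<2M$. For a given $w$ there are at most $2w$ pairs $(u,v)$. Each of them allows at most $2M/w$ pairs $(a,a')$ and at most $T/(Mw)$ pairs $(L,L')$. So the sum is at most
\[
\sum_{w<2M}\frac{4T}{w}\le4T\log(2eM),
\]
and $\|Q''\|_F^2\le128\,\nu^2\beta^{-2}\log(2eM)$.

Let $Y=\Pi AA^\top\Pi$. Then $0\preceq Y\preceq I$ and $\tr\,Y=D$, so $\|Y\|_F\le\sqrt D$. The expected contribution of the fourth term is
\[
\tr(Q'Y)+\tr(Q''Y)\le\frac{\nu D}{M}+\frac{\sqrt{128}\,\nu}{\beta}\sqrt{D\log(2eM)} .
\]
Adding the four contributions and multiplying by $2$ gives \eqref{eq:sieve}.
\end{proof}

\begin{lemma}\label{lem:rec}
Let Assumptions~\ref{as:rank} and \ref{as:bal} hold and let $T\ge16K^2$. Let $L_1,\dots,L_j$ be independent, with $L_i$ distributed as in Lemma~\ref{lem:sieve} at the scale $M_i$ of \eqref{eq:scales}. Put
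\[
A_i=P_{L_i}^+P_{L_i}^-\cdots P_{L_1}^+P_{L_1}^-,\qquad \ell_i=\log(2eKT_i),\qquad B=\max\{24kRK,\ 10^4\nu^2/\beta^2\}.
\]
Then $\E\|A_i\|_F^2\le2BNT_i\ell_i$ for $1\le i<j$, and $\E\|A_j\|_F^2\le2B(N+\sqrt N\,T_j\ell_j)$.
\end{lemma}

\begin{proof}
Let $D_i=\E\|\Pi A_i\|_F^2$, with $A_0=I$. We claim that $D_i\le BT_i\ell_i$ for $0\le i<j$. For $i=0$ this holds because $D_0=RT$.

Suppose the claim holds for $i-1$, where $1\le i\le j$. Since $T_{i-1}=T_i^2$ and $\ell_{i-1}\le2\ell_i$, we have $D_{i-1}\le2BT_i^2\ell_i$. Also $M_i\le KT_i\le T/4$. Apply \eqref{eq:sieve} conditionally on $A_{i-1}$, and then Jensen's inequality:
\begin{equation}\label{eq:rec}
D_i\le8kRM_i+\frac{8\nu BT_i^2\ell_i}{M_i}+\frac{23\nu}{\beta}\sqrt{2B}\,T_i\ell_i .
\end{equation}
If $i<j$, then $M_i=KT_i$. Each term is then at most $BT_i\ell_i/3$, by $K\ge24\nu$ and the choice of $B$. This proves the claim, and adding \eqref{eq:perp} gives the first bound.

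For $i=j$ we have $M_j\ge KT_j/\sqrt N$, so the last two terms of \eqref{eq:rec} add up to at most $B\sqrt N\,T_j\ell_j$. The first term and \eqref{eq:perp} add up to at most $16kNM_j\le16kK(N+\sqrt N\,T_j)$. This gives the second bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Draw $\tau$ and all candidate windows in advance. We first analyze an \emph{ideal run}, in which pass $i$ accepts the first candidate with $\bal(L,f)\ge\tau$. Its windows are independent of the noise. Conditionally on $\tau$, they satisfy the hypotheses of Lemma~\ref{lem:rec}. At the end we show that the actual run coincides with the ideal run with high probability.

\smallskip
\noindent\textbf{Setup.} Number the truncations of the ideal run $s=1,\dots,2j$, and let $\bZ_s$ and $P_s$ be the corresponding foldings and projections. Let $e_s$ be the error after truncation $s$, with $e_0=x$. Define
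\[
z_s=P_s\cdots P_1x,\qquad \rho_s=e_s-P_se_{s-1}.
\]
Then $z_{2i}=A_ix$, the norms $\|z_s\|$ are nonincreasing, and
\begin{equation}\label{eq:expand}
e_s=z_s+\sum_{u=1}^sP_s\cdots P_{u+1}\rho_u .
\end{equation}
With $C$ a sufficiently large absolute constant, put
\[
\Delta^2=C\sigma_x^2kKN\sqrt T,\qquad\sigma_*=\frac\gamma2\sqrt{\frac{NT}k},\qquad r=\frac{504\sqrt k\,\Delta^2}{\sigma_*}.
\]
Then $\Delta/\sigma_*\le\tC T^{-1/4}$ and $r^2\le\tC\sigma_x^2N$. We may assume that $T\ge16K^2$, $4\Delta\le\sigma_*$ and $r\le\Delta/\sqrt j$. Otherwise $T\le\tC$, and the theorem holds with $\cE$ empty.

\smallskip
\noindent\textbf{High Probability Events.} Let $\cE_1$ be the event that
\begin{enumerate}
\item[(a)] $\|\bZ_L^\pm(x)\|_2\le\Delta$ for all $L\in I_{M_1}$, and $\|\bZ_2(z_1)\|_2\le\Delta$;
\item[(b)] $\|z_2\|\le\Delta$;
\item[(c)] if $j\ge3$, then $\|z_4\|\le\Delta/\sqrt j$.
\end{enumerate}
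For $L\in I_{M_1}$ we have $\sqrt T\le L+Nm\le3KN\sqrt T$. Condition on the windows. By Lemma~\ref{lem:noise}, (a) fails with probability at most $(2T+1)e^{-\sqrt T}$. By \eqref{eq:split}, $A_1$ has rank at most $6kKN\sqrt T$. So Lemma~\ref{lem:noise} with $b=1$ shows that (b) fails with probability at most $e^{-\sqrt T}$. By \eqref{eq:subg} and Lemma~\ref{lem:rec}, whenever $j\ge2$,
\begin{equation}\label{eq:z4}
\E\|z_4\|^2\le\tC\sigma_x^2NT^{1/4}\log T .
\end{equation}
By Markov's inequality, (c) fails with probability at most $\tC jT^{-1/4}\log T$. Altogether $\Pb(\cE_1^c)\le\tC T^{-1/5}$.

\smallskip
\noindent\textbf{Deterministic Bound.} We show by induction on $s$ that, on $\cE_1$,
\begin{equation}\label{eq:rem}
\sum_{u=1}^s\|\rho_u\|\le r .
\end{equation}
Assume this for $s-1$. By \eqref{eq:expand}, $\|e_{u-1}-z_{u-1}\|\le r\le\Delta/\sqrt j$ for all $u\le s$. Put $\epsilon_u=\|\bZ_u(e_{u-1})\|_2$. By (a) and (b), $\epsilon_u\le2\Delta$ if $u\le4$. By (c), $\epsilon_u\le2\Delta/\sqrt j$ if $u\ge5$. In both cases $\epsilon_u\le\sigma_*/2$, and $\sigma_k(\bZ_u(f))\ge\sigma_*$. Lemma~\ref{lem:svd} therefore gives
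\begin{equation}\label{eq:rho}
\|\rho_u\|\le21\sqrt k\,\epsilon_u^2/\sigma_* .
\end{equation}
Since $\sum_{u\le s}\epsilon_u^2\le16\Delta^2+2j\cdot4\Delta^2/j=24\Delta^2$, this proves \eqref{eq:rem}.

Thus $\|e_{2j}\|^2\le2\|A_jx\|^2+2r^2$ on $\cE_1$. By \eqref{eq:subg} and Lemma~\ref{lem:rec},
\begin{equation}\label{eq:ideal}
\E\big[\|e_{2j}\|^2\mathbf 1_{\cE_1}\big]\le\tC\sigma_x^2\big(N+\sqrt N\,T_j\log(eT_j)\big).
\end{equation}

\noindent\textbf{The Actual Run.} On $\cE_1$, every $L\in I_{M_i}$ satisfies $\|\bZ_L^\pm(e_{2i-2})\|_2\le2\Delta$. This follows from (a) if $i=1$, and from (b) and \eqref{eq:rem} if $i\ge2$. By Weyl's inequality,
\[
|\bal(L,f+e_{2i-2})-\bal(L,f)|\le\gamma\Delta/\sigma_* .
\]
In each pass, list the candidates up to and including the first $\gamma$-balanced one. The combined list contains every candidate that the ideal run examines. It is independent of $\tau$, and its expected length is at most $j/\beta$. Let $\cE_2$ be the event that $|\tau-\bal(L,f)|>\gamma\Delta/\sigma_*$ for every listed $L$. Then
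\[
\Pb(\cE_2^c)\le\frac j\beta\cdot\frac{4\Delta}{\sigma_*}\le\tC T^{-1/5}.
\]
On $\cE=\cE_1\cap\cE_2$, induction on $i$ shows that the two runs accept the same windows and so produce the same estimates. Dividing \eqref{eq:ideal} by $NT$ proves the bound. The last assertion of the theorem follows from $T_J\le2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $A=P_{2j}\cdots P_1$ be the product of the projections $P_{L_i}^\pm$ in the order in which they are applied. These projections do not depend on $\lambda$. Applying Lemma~\ref{lem:svd} $2j$ times shows that $\hf-\lambda f\to Ax$ as $\lambda\to\infty$, for every $x$. By \eqref{eq:subg},
\[
\sigma_-^2\|A\|_F^2\le NT\cdot\Risk(L_1,\dots,L_j)\le\sigma_x^2\|A\|_F^2 .
\]
Part (ii) now follows from Lemma~\ref{lem:rec}. For the other parts we bound $\|A\|_F$ from below. We extend all maps linearly to complex arrays, which does not change their norms.

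\smallskip
\noindent\textbf{Step 1: Arrays that a truncation fixes.} For a harmonic mixture,
\begin{equation}\label{eq:factor}
\bZ_L^\pm(f)=\Phi\Psi^\top,\qquad\Phi_{ua}=\chi(\omega_au),\qquad\Psi_{(n,q),a}=c_{na}\,\chi\big(\omega_a(t_0+(q-1)L)\big),
\end{equation}
where $t_0$ is $0$ or $T-mL$. The rank is $k$, so the columns of $\Phi$ span the column space and the columns of $\Psi$ span the row space. Let $c=(c_{n1})_{n\in[N]}$ and $b\in\mathbb C^N$. The array $b_n\chi(\omega_1t)\phi(t)$ is therefore fixed by $P_L^\pm$ in each of two cases:
\begin{enumerate}
\item[(F1)] $\phi$ is constant on each segment;
\item[(F2)] $b$ is a multiple of $c$, and $\phi$ is $L$-periodic on the union of the segments.
\end{enumerate}
The same holds for the other frequencies. Taking $\phi\equiv1$, we see that $A$ fixes a space of dimension $kN$. Hence $\|A\|_F^2\ge kN$.

\smallskip
\noindent\textbf{Step 2: Arrays that all truncations nearly fix.} For a unit vector $b$ and $\xi\in\Rb/\mathbb Z$, let $g_{b,\xi}$ be the array $b_n\chi((\omega_1+\xi)t)$. It has squared norm $T$. Fix an orthonormal basis of $\mathbb C^N$ that contains $b_0=c/\|c\|$. By Parseval's identity,
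\begin{equation}\label{eq:parseval}
\|A\|_F^2=\sum_b\int_0^1\|Ag_{b,\xi}\|^2\,d\xi,
\end{equation}
where $b$ runs over this basis.

On the segments, approximate $\chi(\xi t)$ either by its value at the start of the segment containing $t$, or by its value at the same position of the first segment. By (F1) and (F2) respectively,
\[
\|(I-P_L^\pm)g_{b,\xi}\|\le2\pi L\dT\xi\sqrt T,\qquad\|(I-P_L^\pm)g_{b_0,\xi}\|\le2\pi\frac TL\dT{L\xi}\sqrt T .
\]
For an orthogonal projection $P$, the decomposition $g-Pg'=(I-P)g+P(g-g')$ is orthogonal. By induction,
\[
\|g-Ag\|^2\le\sum_{s=1}^{2j}\|(I-P_s)g\|^2 .
\]
This is the inequality behind the non-commutative union bound \cite{sen}.

Put $\epsilon=1/(18\sqrt j)$, so that $2j(2\pi\epsilon)^2\le1/4$. We conclude that $\|Ag_{b,\xi}\|^2\ge T/4$ whenever, for each $i$,
\begin{equation}\label{eq:good}
\dT\xi\le\epsilon/L_i,\qquad\text{or}\qquad b=b_0\ \text{ and }\ \dT{L_i\xi}\le\epsilon L_i/T .
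\end{equation}

\noindent\textbf{Step 3: Counting frequencies.} For integers $h_1,\dots,h_d$ and $\delta_1,\dots,\delta_d\in(0,1/2]$, the Bohr set $\{\xi:\dT{h_i\xi}\le\delta_i\text{ for all }i\}$ has measure at least $\prod_i\delta_i$. Indeed, by averaging, some box with sides $\delta_i$ in the $d$-dimensional torus has a preimage of at least this measure under $\xi\mapsto(h_i\xi)_i$. Subtracting one point of the preimage moves it into the Bohr set.

Sort the windows as $L_{(1)}\ge\dots\ge L_{(j)}$ and set $L_{(j+1)}=1$. Define
\[
\mu_i=\frac{T}{\epsilon L_{(i)}},\qquad\pi_i=\mu_1\cdots\mu_i,\qquad X=\frac{4\|A\|_F^2}{\epsilon^2}.
\]
If $\dT\xi\le\epsilon/L_{(1)}=\epsilon^2\mu_1/T$, then \eqref{eq:good} holds for all $N$ basis vectors. So \eqref{eq:parseval} gives $X\ge N\mu_1$.

Next let $1\le d\le j$. Condition \eqref{eq:good} holds for $b_0$ if $\dT{L_{(i)}\xi}\le1/\mu_i$ for all $i\le d$ and $\dT\xi\le\epsilon^2\mu_{d+1}/T$. By the Bohr set bound and \eqref{eq:parseval}, $X\ge\mu_{d+1}/\pi_d$.

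These inequalities say that $X\pi_1\le X^2/N$ and $X\pi_{d+1}\le(X\pi_d)^2$. Hence
\[
T\le\mu_{j+1}\le X\pi_j\le(X^2/N)^{2^{j-1}} .
\]
So $X\ge\sqrt N\,T_j$, that is, $\|A\|_F^2\ge\sqrt N\,T_j/(1296j)$. This proves (i).

\smallskip
\noindent\textbf{Step 4: Nested windows.} Set $L_{(0)}=T$. Write $t-1$ in the mixed radix system with bases $w_i=L_{(i)}/L_{(i+1)}$ for $0\le i\le j$. The product of the bases is $T$. For each window, a function $\phi$ of a single digit is either constant on segments or periodic. By (F1) and (F2), $A$ fixes $c_n\chi(\omega_1t)\phi(t)$. These arrays span a space of dimension $1+\sum_i(w_i-1)$. By the inequality of arithmetic and geometric means, and then $e^u-1\ge u$,
\[
\|A\|_F^2\ge(j+1)\big(T^{1/(j+1)}-1\big)\ge\log T .
\]
This proves (iii). \qed

\section{Proof of Theorem~\ref{thm:ar}}\label{app:ar}

Each entry of the normal equations for $\widehat\alpha_n$ has the form $\langle W\widehat x,\widehat x\rangle$, where $W$ is a deterministic contraction that restricts and shifts one series.

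\smallskip
\noindent\textbf{Part (i).} After division by $T$, the normal equations for $\bar\alpha_n$ converge in probability to a nonsingular system. So it suffices to show that
\[
\langle W\widehat x,\widehat x\rangle-\langle Wx,x\rangle=o_P(\sqrt T).
\]
We work on the event $\cE$ of Appendix~\ref{app:upper}, whose probability tends to $1$. There $\widehat x=x-e_{2j}$. Since $N$ is fixed, $r=O(1)$. By \eqref{eq:z4}, both $\|z_4\|^2$ and $\|e_{2j}\|^2$ are $O_P(T^{1/4}\log T)$. It remains to show that $\langle Wx,e_{2j}\rangle=o_P(\sqrt T)$ for every deterministic contraction $W$. We treat the terms of \eqref{eq:expand} in turn, using that the ideal windows are independent of $x$.

The linear term $z_{2j}$ lies in the range of $A_j$, which has dimension $O(\sqrt T)$ by \eqref{eq:split}. The projection of $Wx$ onto this range has norm $O_P(T^{1/4})$. Hence $\langle Wx,z_{2j}\rangle=O_P(T^{3/8}\sqrt{\log T})$.

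For $u\le4$, both dimensions of $\bZ_u$ are $O(T^{3/4})$. The array $\rho_u$ is supported on the entries of $\bZ_u$, and $\bZ_u(\rho_u)$ has rank at most $3k$. By Lemma~\ref{lem:noise} and $\|\rho_u\|\le r$,
\begin{equation}\label{eq:cross}
|\langle Wx,P_{2j}\cdots P_{u+1}\rho_u\rangle|\le\sqrt{3k}\,\|\rho_u\|\,\|\bZ_u(P_{u+1}\cdots P_{2j}Wx)\|_2=O_P(T^{3/8}).
\end{equation}

For $u\ge5$ we have $\epsilon_u\le\|z_4\|+r$. So \eqref{eq:rho} gives $\sum_{u\ge5}\|\rho_u\|=O_P(JT^{-1/4}\log T)=o_P(1)$. Since $\|Wx\|=O_P(\sqrt T)$, these terms contribute $o_P(\sqrt T)$. This proves (i).

\smallskip
\noindent\textbf{Part (ii).} Here the tangent projection is $P=P_{\rm seg}+P_{\rm res}-P_{\rm all}$. The three terms average over segments, over residue classes modulo $L$, and over all times. By Lemmas~\ref{lem:noise} and \ref{lem:svd}, $\widehat x=(I-P)x-\rho$, where $\|\rho\|=O_P(1)$ and the Page matrix of $\rho$ has rank at most $3$.

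For $h\in\{0,1\}$, let $W_h$ be the partial shift with $\langle W_hg,g\rangle=\sum_{t=1}^{T-1}g(t)g(t+h)$. Put $G_h=(I-P)W_h(I-P)-W_h$. Arguing as in \eqref{eq:cross},
\[
\langle W_h\widehat x,\widehat x\rangle-\langle W_hx,x\rangle=\langle G_hx,x\rangle+O_P(\sqrt L).
\]
Let $\Gamma_{tt'}=v\alpha^{|t-t'|}$ be the covariance matrix of $x$; its operator norm is bounded. The matrix $G_h$ has bounded operator norm and rank $O(L)$. So the Gaussian quadratic form $\langle G_hx,x\rangle$ has variance $O(L)$, and its mean is $\tr(G_h\Gamma)$.

Let $S$ be the cyclic shift. Then $W_h-S^h$ has a single nonzero entry, $S$ commutes with $P_{\rm res}$ and $P_{\rm all}$, and
\[
\|SP_{\rm seg}-P_{\rm seg}\|_F^2=\|P_{\rm seg}S-P_{\rm seg}\|_F^2=2 .
\]
Combining these facts with the identity
\[
(I-P)S^h(I-P)-S^h=-S^hP-(PS^h-S^hP)(I-P),
\]
we see that $G_h+P_{\rm seg}+S^hP_{\rm res}$ has bounded Frobenius norm. Its rank is $O(L)$, so its nuclear norm is $O(\sqrt L)$. With $\kappa=(1+\alpha)/(1-\alpha)$, this gives
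\[
\tr(G_h\Gamma)=-\tr(P_{\rm seg}\Gamma)-\tr(S^hP_{\rm res}\Gamma)+O(\sqrt L)=-Lv(\kappa+\alpha^h)+o(L).
\]
Finally, $\widehat\alpha=\langle W_1\widehat x,\widehat x\rangle/\langle W_0\widehat x,\widehat x\rangle$, the denominator is $Tv(1+o_P(1))$, and $\bar\alpha\to\alpha$ in probability. Therefore
\[
L(\widehat\alpha-\bar\alpha)\to-(\kappa+\alpha)+\alpha(\kappa+1)=-(1+\alpha)
\]
in probability. \qed

\section{Proof of Proposition~\ref{prop:harm}}\label{app:harm}

The rank bound follows from \eqref{eq:factor}. If the columns of $\Phi$ and $\Psi$ are normalized, the off-diagonal entries $(a,a')$ of their Gram matrices have absolute value at most
\[
\frac{1}{2L\dT{\omega_a-\omega_{a'}}}\qquad\text{and}\qquad\frac{1}{2m\dT{L(\omega_a-\omega_{a'})}},
\]
respectively. Suppose all of these are at most $1/(2k)$. Gershgorin's theorem and $mL\ge T/2$ then give
\[
\sigma_k(\bZ_L^\pm(f))^2\ge\frac L2\cdot\frac{Nmc_*^2}{2}\ge\frac{c_*^2NT}{8},
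\]
so $L$ is $\gamma$-balanced.

Let $L\in I_M$ with $K\le M\le K\sqrt T$. Then $L\ge\sqrt T/(2K)$, so the condition on $\Phi$ holds for large $T$.

For $\Psi$, let $Q$ be a common denominator of those differences $\omega_a-\omega_{a'}$ that are rational, with $Q=1$ if there are none. Put $\delta=\min\{1/Q,1/(4k^2)\}$. If $L\equiv1\pmod Q$, every rational difference with $a\ne a'$ satisfies $\dT{L(\omega_a-\omega_{a'})}\ge\delta$. By Weyl's equidistribution theorem, each irrational difference violates this inequality for an asymptotic fraction $2\delta$ of these windows. There are at most $k^2/2$ pairs, so the total fraction lost is asymptotically at most $1/4$.

Hence, once $\sqrt T/K$ is large, a fraction at least $\beta=1/(2Q)$ of $I_M$ satisfies the inequality for all pairs. Since $m\ge K-1$, the condition on $\Psi$ holds for these windows when $K\ge K_0=1+k/\delta$. \qed

\end{document}
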